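# Rational Functions, Splines and the Trace of a Stochastic Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

A short, self-contained proof is given of Williamson and Bartlett's lower bound for approximation by compositions of rational functions. The real algebraic geometry behind earlier proofs is replaced by the fact that the trace of a stochastic matrix is at most its rank. Their second theorem, on splines whose knots depend only on a probability distribution, is derived directly from Whitney's inequality.

## 1 INTRODUCTION

A composition of two rational functions is a simple model of a network with two hidden layers. Williamson and Bartlett [13] showed that, for smooth target functions, the second layer improves the degree of approximation by at most a logarithmic factor. They also bounded the error of splines whose knots are placed without looking at the target. Each proof rests on a substantial imported result: Vitushkin's theorem in the first case, and a limiting Besov space embedding in the second.

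This paper proves both theorems without assuming those results. They keep their original numbers, 3.1 and 4.2. The main contribution is the proof of theorem 3.1, which needs only elementary linear algebra and calculus.

## 2 SIGN PATTERNS AND RANK

Lower bounds for rationally parametrized families have been obtained by counting connected components. Vitushkin [11] combined the Petrovskii–Oleinik estimates for real algebraic sets with his theory of variations. Warren [12] found a shorter route, by showing that $m\ge\nu$ polynomials of degree $k$ in $\nu$ variables take at most $(4ekm/\nu)^\nu$ strict sign patterns. His count requires a reduction to general position, Bézout's theorem, and a topological analysis of the complement of a union of hypersurfaces. Irigoyen [5] gives a detailed derivation of the approximation bound from it. Warren's theorem also underlies the arguments through VC dimension, from [4] to recent work such as [14]. The covering number bounds of [15] likewise start from a component count.

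For *zero* patterns, Rónyai, Babai and Ganapathy [8] avoided geometry altogether. They evaluated products of the given polynomials at witness points, obtained a triangular matrix, and compared its rank with the dimension of a space of polynomials. Theirs is the closest argument to the one below. It does not apply as it stands, because approximation gives no exact zeros.

Uniform approximation does, however, confine each value to a short interval. After scaling, the values can be read as probabilities, and suitable products of them form a stochastic matrix with a large trace. This takes the place of triangularity. Bounding rank from below by means of the diagonal is classical; see Fan and Hoffman [3] and, for combinatorial uses, Alon [1]. I know of no earlier proof of a bound of Vitushkin's type along these lines.

## 3 COMPOSED RATIONAL APPROXIMATION

Let $\alpha>0$ and $s:=\lfloor\alpha\rfloor$, and let $\Omega\subset\mathbb R$ be compact with Lebesgue measure $|\Omega|>0$. Let $\mathbb F_\alpha$ consist of the restrictions to $\Omega$ of those $f\in C^s(\mathbb R)$ for which

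$$\|f^{(j)}\|_\infty\le1\quad(0\le j\le s),\qquad |f^{(s)}(x)-f^{(s)}(y)|\le|x-y|^{\alpha-s}\quad(x\ne y).$$

Let $\mathcal R_\pi$ be the set of quotients of real polynomials of degree at most $\pi$, and let $\mathcal R_\pi\circ\mathcal R_\pi$ be the set of rational functions $\phi\circ\rho$ with $\phi,\rho\in\mathcal R_\pi$. For either class $\mathcal R$, put

$$E(\mathcal R):=\sup_{f\in\mathbb F_\alpha}\ \inf_{r\in\mathcal R}\ \sup_{x\in\Omega}|f(x)-r(x)|.$$

**Theorem 3.1** *There are $c_1,c_2>0$, depending only on $\alpha$ and $\Omega$, such that for every $\pi\ge1$*

$$(3.1)\qquad E(\mathcal R_\pi)\ge c_1\left(\frac1{2\pi}\right)^\alpha$$

*and*

$$(3.2)\qquad E(\mathcal R_\pi\circ\mathcal R_\pi)\ge c_2\left(\frac1{4\pi\log(\pi+1)}\right)^\alpha.$$

The coefficients of the approximants are unrestricted. The normalization of $\mathbb F_\alpha$ and the nondegeneracy of $\Omega$ are implicit in [13]; on a finite set both errors eventually vanish. If the unit ball is replaced by the whole Sobolev space, the proof works with arbitrary distinct sample points, and by scaling both errors are infinite for every infinite $\Omega$.

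### 3.1 PROOF OF THEOREM

Put $J_0:=(0,\frac13)$ and $J_1:=(\frac23,1)$.

**Lemma 3.2** *Let $y_i=P_i/Q_i$ for $1\le i\le m$, where $P_i$ and $Q_i$ are real polynomials in $\nu$ variables of degree at most $k$, with $k\ge1$. Suppose that for every $t\in\{0,1\}^m$ there is a point $\theta_t\in\mathbb R^\nu$ such that $Q_i(\theta_t)\neq0$ and $y_i(\theta_t)\in J_{t_i}$ for all $i$. Then*

$$m<7\nu\log(7k+1).$$

**Proof** Define a $2^m\times2^m$ matrix by

$$M_{t,u}:=\prod_{i=1}^m y_i(\theta_t)^{u_i}\bigl(1-y_i(\theta_t)\bigr)^{1-u_i},\qquad t,u\in\{0,1\}^m.$$

Row $t$ is the distribution of $m$ independent coins with biases $y_i(\theta_t)$. Thus $M$ is stochastic, and its eigenvalues have modulus at most 1. Counted with multiplicity, at most $\operatorname{rank}M$ of them are nonzero, so $\operatorname{tr}M\le\operatorname{rank}M$. Each diagonal entry exceeds $(2/3)^m$, so $\operatorname{tr}M>(4/3)^m$.

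Multiply row $t$ by the nonzero number $\prod_iQ_i(\theta_t)$, which preserves the rank. Column $u$ now lists the values at the points $\theta_t$ of

$$\prod_{i=1}^mP_i^{u_i}(Q_i-P_i)^{1-u_i}.$$

This is a polynomial of degree at most $km$ in $\nu$ variables, and such polynomials form a space of dimension $\binom{km+\nu}{\nu}$. Hence

$$(3.3)\qquad \left(\frac43\right)^m<\operatorname{tr}M\le\operatorname{rank}M\le\binom{km+\nu}{\nu}.$$

With $z:=1/(7k)$, the binomial theorem bounds the right side by

$$z^{-\nu}(1+z)^{km+\nu}\le e^{m/7}(7k+1)^\nu.$$

Take logarithms and use $\log(4/3)>2/7$. ∎

To apply the lemma, write each approximant as $P(x,\theta)/Q(x,\theta)$, where $\theta$ lists its coefficients. For $\rho=U/V\in\mathcal R_\pi$ there are $\nu=2\pi+2$ coefficients, and $P=U$ and $Q=V$ have degree $k=1$ in $\theta$. For a composition,

$$\phi\circ\rho=\frac{\sum_{j=0}^\pi a_jU^jV^{\pi-j}}{\sum_{j=0}^\pi b_jU^jV^{\pi-j}},$$

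so $\nu=4\pi+4$ and $k=\pi+1$. In either case set

$$m:=\lceil7\nu\log(7k+1)\rceil,\qquad h:=\min(1,|\Omega|)/m.$$

For $1\le i\le m$, let $x_i$ be the least $x$ with $|\Omega\cap(-\infty,x]|=ih$. These points lie in $\Omega$ and are at least $h$ apart.

The test functions are the usual sums of bumps [6]. Fix a smooth $g$ supported in $(-\frac12,\frac12)$ with $g(0)=1$. Put $A:=\max_{0\le j\le s+1}\|g^{(j)}\|_\infty$, $\delta:=h^\alpha/(2A)$, and

$$f_t(x):=\delta\sum_{i=1}^m\frac{1+4t_i}{6}\,g\!\left(\frac{x-x_i}{h}\right),\qquad t\in\{0,1\}^m.$$

The supports are disjoint, so $\|f_t^{(j)}\|_\infty\le h^{\alpha-j}/2$ for $j\le s+1$. Consequently

$$|f_t^{(s)}(x)-f_t^{(s)}(y)|\le h^{\alpha-s}\min(1,|x-y|/h)\le|x-y|^{\alpha-s},$$

and $f_t\in\mathbb F_\alpha$. Also, $f_t(x_i)/\delta$ is the midpoint of $J_{t_i}$.

Suppose $E(\mathcal R)<\delta/6$. Then each $f_t$ has an approximant $r_t=P(\cdot,\theta_t)/Q(\cdot,\theta_t)$ with $r_t(x_i)/\delta\in J_{t_i}$ for all $i$. We may assume $Q(x_i,\theta_t)\ne0$. Indeed, $\mathcal R$ is invariant under translation of $x$, the intervals $J_0,J_1$ are open, and $Q(\cdot,\theta_t)$ has finitely many zeros, so a small translate of $r_t$ will do.

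Lemma 3.2, with $P_i:=P(x_i,\cdot)/\delta$ and $Q_i:=Q(x_i,\cdot)$, now contradicts the choice of $m$. Therefore

$$E(\mathcal R)\ge\delta/6=c(\alpha,\Omega)\,m^{-\alpha}.$$

Since $m=O(\pi)$ for the first class and $m=O(\pi\log(\pi+1))$ for the second, (3.1) and (3.2) follow. ∎

### 3.2 OPEN PROBLEMS

Lemma 3.2 uses the sizes of the values as well as their signs, so it does not recover Warren's count. Nor does it treat the piecewise parametrizations with barriers that Vitushkin allows. Theorem 3.1 needs neither, but one may ask whether they too can be handled by a rank argument. The question in [13] of whether (3.2) is attained is not addressed here.

## 4 KNOTS CHOSEN FROM THE DISTRIBUTION

Now let the domain be $[0,1]$, and measure the error in $L_{p,\mu}$ for a probability measure $\mu$. As in the proof in [13], a spline is a piecewise polynomial with no continuity imposed at the knots. Write

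$$\Delta_h^kf(x):=\sum_{j=0}^k(-1)^{k-j}\binom kj f(x+jh),\qquad \omega_k(f,t)_\sigma:=\sup_{0<h\le t}\|\Delta_h^kf\|_{L_\sigma},$$

where the norm is taken over those $x$ with $[x,x+kh]\subset[0,1]$. The Besov space $B:=B^\alpha_{\sigma,\sigma;k}$ consists of the $f\in L_\sigma$ with

$$\|f\|_B^\sigma:=\int_0^1\bigl(t^{-\alpha}\omega_k(f,t)_\sigma\bigr)^\sigma\,\frac{dt}t<\infty.$$

The only result quoted is Whitney's inequality in its averaged form. It has the same exponent on both sides, so it gives none of the gain in integrability on which theorem 4.2 depends.

**Theorem 4.1 ([7, section 7.1]; see also [10])** *For $0<\sigma<\infty$, $k\ge1$ and $f\in L_\sigma[0,1]$, there is a polynomial $P$ of degree less than $k$ with*

$$\int_0^1|f-P|^\sigma\,dx\le C(k,\sigma)\int_0^{1/k}\!\int_0^{1-kh}|\Delta_h^kf(x)|^\sigma\,dx\,dh.$$

**Theorem 4.2** *Let $0<p<\infty$, $\alpha>0$ and $k\ge1$, and let $\mu$ have a density $w\in L_\lambda$, where $1<\lambda\le\infty$. Define $q$ and $\sigma$ by*

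$$\frac1q=\frac{1-\lambda^{-1}}p,\qquad\frac1\sigma=\alpha+\frac1q.$$

*For each $n$ there is a partition of $[0,1]$ into $n$ intervals, determined by $\mu$ and $\lambda$, on which every $f\in B$ has a spline approximant $v$ of degree less than $k$ satisfying*

$$(4.1)\qquad\|f-v\|_{L_{p,\mu}}\le C\,\|w\|_{L_\lambda}^{1/p}\,\|f\|_B\times\begin{cases}n^{-\alpha}&\text{if }p<\sigma,\\ n^{-\alpha+1/\sigma-1/p}&\text{if }\sigma\le p.\end{cases}$$

*Here and below, $C$ denotes constants depending only on $\alpha,k,p,\lambda$.*

**Proof** Put $\beta:=\alpha\sigma=1-\sigma/q$. For an interval $I$ let

$$N(I)^\sigma:=\iint_{h>0,\ [x,x+kh]\subset I}|\Delta_h^kf(x)|^\sigma\,h^{-1-\beta}\,dx\,dh.$$

We first show that some polynomial $P_I$ of degree less than $k$ satisfies

$$(4.2)\qquad\|f-P_I\|_{L_q(I)}\le C\,N(I).$$

This is the embedding that [13] takes from [7]. In place of the usual decomposition into dyadic scales, we use one pointwise estimate. It adapts to $k$th differences two ideas from proofs of the fractional Sobolev inequality: the level set argument of Savin and Valdinoci [9], and a pointwise absorption argument attributed to Brezis.

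Both sides of (4.2) scale as $|I|^{1/q}$, so take $I=[0,1]$. Let $P_I$ be given by theorem 4.1 and put $g:=f-P_I$, so that $\|g\|_{L_\sigma}\le CN(I)$. Allowing $h$ of either sign, set

$$G(x):=\int_{x+kh\in I}|\Delta_h^kg(x)|^\sigma\,|h|^{-1-\beta}\,dh.$$

Then $\int_IG=2N(I)^\sigma$. Fix $T>0$, and let $u:=\min(|g|,T)$ and $S:=\int_Iu^q<\infty$. We may assume $S>0$. We claim that

$$(4.3)\qquad u(x)^q\le C\,S^\beta\bigl(G(x)+u(x)^\sigma\bigr).$$

Given $x$ with $u(x)>0$, put $t:=2^{-k}u(x)$ and $r:=2kSt^{-q}$. Since $q=\sigma+q\beta$, we have $u(x)^q=CS^\beta u(x)^\sigma r^{-\beta}$. This gives (4.3) when $r>1/(2k)$.

Otherwise, consider the steps $h$ with $|h|\le r$ that point from $x$ towards the farther end of $I$. All of them have $x+kh\in I$. By Chebyshev's inequality, the set $\{|g|>t\}=\{u>t\}$ has measure at most $r/(2k)$. Hence the steps with $|g(x+jh)|\le t$ for all $j=1,\dots,k$ have measure at least $r/2$. For these steps,

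$$|\Delta_h^kg(x)|\ge2^kt-(2^k-1)t=t.$$

Thus $G(x)\ge\frac12t^\sigma r^{-\beta}$, and (4.3) holds again.

Integrating (4.3) and dividing by $S^\beta$ gives $S^{\sigma/q}\le CN(I)^\sigma$. Letting $T\to\infty$ proves (4.2).

The remaining step is that of Birman and Solomjak [2], as used in [13]. Choose $n$ intervals carrying equal shares of $\int w^\lambda$; for $\lambda=\infty$, any partition will do. Let $v:=P_I$ on each interval $I$. Hölder's inequality and (4.2) give

$$\|f-v\|_{L_{p,\mu}}^p\le\sum_I\|w\|_{L_\lambda(I)}\|f-P_I\|_{L_q(I)}^p\le Cn^{-1/\lambda}\|w\|_{L_\lambda}\sum_IN(I)^p.$$

The regions of integration defining the $N(I)$ are disjoint, so $\sum_IN(I)^\sigma\le\|f\|_B^\sigma$. Comparing the $\ell_p$ and $\ell_\sigma$ sums of $n$ terms,

$$\sum_IN(I)^p\le n^{\max(0,\,1-p/\sigma)}\|f\|_B^p.$$

Since $1/\lambda=p\alpha+1-p/\sigma$, taking $p$th roots gives both cases of (4.1). ∎

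## 5 CONCLUSIONS AND FURTHER WORK

The lower bound for composed rational functions has been reduced to the chain of inequalities (3.3), with no counting of components or sign patterns. The spline bound has been obtained from Whitney's inequality and the pointwise estimate (4.3).

Lemma 3.2 sees only the number of parameters and the degree in them, so deeper compositions need no new argument. For $L$ layers one has $\nu=L(2\pi+2)$ and $k\le(\pi+1)^{L-1}$, which gives the lower bound $c\,(L^2\pi\log(\pi+1))^{-\alpha}$. It would be useful to have an equally elementary treatment of networks with piecewise polynomial activation functions.
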